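\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\rt}{\widehat{\operatorname{rt}}}
\newcommand{\frt}{\widehat{\operatorname{frt}}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Hull}{\textsc{Hull}}

\numberwithin{algorithm}{section}
\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{In-Place Quickhull Can Lose Half of Its Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman and Scholz bound the forward error of planar Quickhull linearly in the
machine precision $\epsilon$. We show that this fails for an in-place variant
of their algorithm, which gives each point to the first subproblem whose test
it passes. On five points, it can miss a vertex by more than
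$\sqrt{\epsilon}/4$ times the largest absolute coordinate. With a sequential
search for the farthest point, the worst case for $n\le\epsilon^{-\alpha}$
points and fixed $\alpha<1$ is $\Theta(\sqrt{n\epsilon})$. We also disprove
their hypothesis that this search has expected error $O(\epsilon)$ in random
order.
\end{abstract}

\section{Introduction}

Quickhull computes the convex hull $CH(P)$ of a set $P$ of $n$ points in the
plane. It finds the point $r$ farthest from an edge $pq$, and continues with
the points to the left of $pr$ and the points to the left of $rq$. In exact
arithmetic these two sets are disjoint, so they can share the array that held
the input.

Koopman and Scholz~\cite{KS} analyse Quickhull in floating point arithmetic
with machine precision $\epsilon$. They bound the forward error by $2DF_n$,
where $D$ is the recursion depth and $F_n$ bounds the error of the search for
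$r$. For a sequential, blocked or pairwise search they obtain
$F_n\in O(n\epsilon)$, $O(\sqrt n\,\epsilon)$ and $O(\epsilon\log n)$, and
they hypothesize that a random order brings the first bound down to
$O(\epsilon)$. Their pseudocode builds the two sets independently, so rounding
can put a point in both. A partition into disjoint sets has to choose one.

This paper determines how far the bounds on $F_n$ can be lowered, and what
happens to the forward error when the partition chooses the first set. We use
the geometric tests of~\cite{KS} unchanged, in binary arithmetic with at least
$24$ bits, rounding to nearest, and no overflow or underflow. Errors are
relative to the largest absolute coordinate. Our contributions are as follows.

\begin{itemize}
\item We give five points on which the in-place algorithm misses a vertex by
more than $\sqrt\epsilon/4$. This happens for every order of the input, and
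although every farthest point is found correctly (Theorem~\ref{thm:five}).
\item We determine how far a point can end up outside the convex hull of the
output of this algorithm. For $5\le n\le\epsilon^{-\alpha}$ and fixed
$\alpha<1$, the worst case is $\Theta(\sqrt{n\epsilon})$,
$\Theta(n^{1/4}\sqrt\epsilon)$ and $\Theta(\sqrt{\epsilon\log n})$ for the
three searches (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We show that the three bounds on $F_n$ are attained up to constants, and
that the worst expected error of the sequential search in random order is
$\Theta(\epsilon\log n/\log\log n)$. This holds for large $n$ up to
$1/(2400\epsilon)$, and applies to the unmodified algorithm of~\cite{KS} as
well (Theorem~\ref{thm:reduce}).
\end{itemize}

\section{Background}

\subsection{Quickhull}

A \emph{point} is a pair of floating point numbers, and $\fl$ denotes
rounding. For an edge $pq$, put $a=\fl(q_x-p_x)$ and $b=\fl(q_y-p_y)$. The
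distance test and the right-turn test of~\cite{KS} are
\begin{align*}
\frt(p,q,u,u')&\equiv
 \fl\bigl(b\cdot\fl(u_x-u'_x)\bigr)<\fl\bigl(a\cdot\fl(u_y-u'_y)\bigr),\\
\rt(p,u,q)&\equiv\frt(p,q,u,p).
\end{align*}
We say that $u$ \emph{beats} $u'$ for $pq$ if $\frt(p,q,u,u')$ holds. Rounding
is symmetric, so $u'$ then does not beat $u$.

The farthest point of a list is found by a \emph{reduction}: a binary tree
with the entries of the list as leaves, in which each internal node passes on
one of its two arguments according to one distance test. If one argument beats
the other, it is passed on. Three reductions are studied in~\cite{KS}.
\begin{itemize}
\item The \emph{sequential} reduction scans the list, and replaces its
candidate whenever the next point beats it. Its tree has height $n-1$.
\item The \emph{blocked} reduction scans blocks of $\lceil\sqrt n\rceil$
points, and then scans their winners. Its height is $\Theta(\sqrt n)$.
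\item The \emph{pairwise} reduction recurses on the two halves of the list.
Its height is $\lceil\log_2n\rceil$.
\end{itemize}
We call the result of a reduction the \emph{pivot}.

Algorithm~\ref{alg:qh} is what we mean by in-place Quickhull. The algorithm
of~\cite{KS} is obtained by deleting ``${}\setminus S_1$'' twice. The
endpoints of an edge always fail its right-turn test, so the pivot enters
neither set and the recursion terminates.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Let $p$, $q$ be the lexicographically smallest and largest points of $P$.
\State $S_1:=\{u\in P\mid\rt(p,u,q)\}$
\State $S_2:=\{u\in P\setminus S_1\mid\rt(q,u,p)\}$
\State $\hat H:=p,\ \Hull(S_1,p,q),\ q,\ \Hull(S_2,q,p)$
\Function{Hull}{$S,p,q$}
  \If{$|S|\le1$} \Return $S$ \EndIf
  \State $r:=$ the reduction of $S$ by $\frt(p,q,-,-)$
  \State $S_1:=\{u\in S\mid\rt(p,u,r)\}$
  \State $S_2:=\{u\in S\setminus S_1\mid\rt(r,u,q)\}$
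  \State \Return $\Hull(S_1,p,r),\ r,\ \Hull(S_2,r,q)$
\EndFunction
\end{algorithmic}
\caption{In-place floating point Quickhull.}\label{alg:qh}
\end{algorithm}

A partition may reorder the points. We only assume that the reordering is
determined by the position of the pivot (of $p$ and $q$ in the first step) and
by the destination of each entry: $S_1$, $S_2$ or neither. This covers stable
partitions and the usual ones based on swaps.

\subsection{Numerical Robustness}

We use binary floating point numbers with $t\ge24$ significant bits and an
unbounded exponent. Every operation is rounded to nearest, with ties to even.
We write
\[
\epsilon=2^{-t},\qquad N=\frac1{2\epsilon},\qquad
\gamma_6=\frac{6\epsilon}{1-6\epsilon}<6.001\epsilon .
\]
Rounding commutes with negation and with scaling by powers of two. All
integers in $[-2N,2N]$ are floating point numbers, so the rounding error there
is at most $1/2$. On $[N,2N]$, the function $\fl$ rounds to the nearest
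integer. Constants in asymptotic notation never depend on $n$ or $t$.

Let $M$ be the largest absolute value of a coordinate of the input. As
in~\cite{KS}, $d_M$ is the Hausdorff distance divided by $M$. The output need
not be convex, and we measure the forward error by
\[
E:=d_M\bigl(CH(\hat H),CH(P)\bigr)=\max_{u\in P}d\bigl(u,CH(\hat H)\bigr)/M .
\]
A lower bound on $E$ is also a lower bound on the error of the output polygon
itself, and of any polygon formed from its vertices afterwards.

The error of a reduction over $n$ points is
$F_n=(d(r,pq)-d(\hat r,pq))/M$. Here $\hat r$ is the pivot, $r$ is a truly
farthest point, and the distance to the line $pq$ is signed, positive on the
left.

\section{Geometric Tests}

For $p_x\ne q_x$, the \emph{height} of $v$ above the line $pq$ is
\[
h_{pq}(v)=v_y-p_y-\frac{q_y-p_y}{q_x-p_x}(v_x-p_x).
\]
Lemma~\ref{lem:acc} is the analysis of~\cite[Lemmas 1 and 2]{KS}, expressed in
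heights.

\begin{lemma}\label{lem:acc}
Let $p,q,u,u'$ be points with $p_x\ne q_x$. For some $|\theta|\le\gamma_6$,
the point $u$ beats $u'$ for $pq$ if and only if
\[
(q_x-p_x)\bigl(h_{pq}(u)-h_{pq}(u')+\theta(u_y-u'_y)\bigr)>0 .
\]
\end{lemma}

\begin{proof}
Each side of the test carries three factors $1+\delta$ with
$|\delta|\le\epsilon$. A product of six such factors or their inverses equals
$1+\theta$ with $|\theta|\le\gamma_6$~\cite[Lemma 3.1]{Higham}. So the test is
equivalent to $(q_y-p_y)(u_x-u'_x)<(1+\theta)(q_x-p_x)(u_y-u'_y)$, which
rearranges to the claim.
\end{proof}

A test is therefore correct when the two heights differ by more than the
\emph{tolerance} $\gamma_6|u_y-u'_y|$. All tolerances are at most
\[
\Delta:=2\gamma_6M .
\]
If $p_x<q_x$, each node of a reduction passes on a point that is at most
$\Delta$ lower than either argument. The pivot $r$ of a reduction of height at
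most $k$ thus satisfies
\begin{equation}\label{eq:pivot}
h_{pq}(r)\ge h_{pq}(u)-k\Delta\qquad\text{for every $u$ in the list.}
\end{equation}

Our examples need two kinds of incorrect decision, which we construct next.

\subsection{Right Turn}

Lemma~\ref{lem:turn} gives a point $u$ that passes the test for $pr$, although
it lies beyond $r$ and slightly to the right of the line.

\begin{lemma}\label{lem:turn}
Let $s\in\{15/16,1\}$ and $X=5N/4$, and let $\tau$ be a multiple of $16$ with
$0<\tau\le N/8$. Then
\[
p=(-X,-sX),\qquad r=(-\tau-\tfrac38,\,-s\tau-\tfrac58),\qquad
u=(\tfrac38,-\tfrac38)
\]
have floating point coordinates, and $\rt(p,u,r)$ is true.
\end{lemma}

\begin{proof}
The coordinates of $p$, $8r$ and $8u$ are integers in $[-2N,2N]$. The
coordinates of $u-p$ and $r-p$ lie in $[N,2N]$, so these vectors are rounded
to $(X,sX)$ and $(X-\tau,\,s(X-\tau)-1)$. The test becomes
\[
\fl\bigl(sX(X-\tau)-X\bigr)<\fl\bigl(sX(X-\tau)\bigr).
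\]
Both arguments lie in $[0,2N^2]$, so rounding moves each by at most $N/2$.
They differ by $X>N$, so the inequality holds.
\end{proof}

\subsection{Distance Test}

Lemma~\ref{lem:chain} gives long chains in which each point beats the previous
one, while the heights drift down. When a point near the origin is compared
with a distant one, the subtraction in effect moves it to a coarse grid. Two
points near the origin are compared without this move. The chain alternates
between these two views.

\begin{lemma}\label{lem:chain}
Let $pq$ be an edge with $2^ea\in[1.6,1.7]$ for some integer $e$, and with
$\sigma:=b/a\in[0.92,0.95]$. Put $g(v)=v_y-\sigma v_x$. Let $\ell$ be a power
of two and let $|c|\le\ell/200$. There are disjoint sets $V_i$ for
$1\le i\le1/(100\epsilon)$, each of at least $1/(2400\epsilon)$ points, such
that every point of $V_{i+1}$ beats every point of $V_i$ for $pq$, and every
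$v\in V_i$ satisfies
\[
\ell/32\le-v_x\le1.2\,\ell,\qquad
\bigl|g(v)-(c-i\epsilon\ell/15)\bigr|\le\epsilon\ell .
\]
\end{lemma}

\begin{proof}
Scaling $(a,b)$, or the compared points, by a power of two does not change a
test. So we may assume $a\in[1.6,1.7]$ and $\ell=N$, which makes
$\epsilon\ell=1/2$. Put $\phi=15/32$ and $c_j=c-j/10$. For $j\ge0$, let each
set consist of all $v$ that satisfy its row of the table.
\[
\begin{array}{c|ccc}
 & v\in & -v_x\in & g(v)-c_j\in\\\hline
V_{3j+1} & \mathbb Z^2 & [1.15N,\,1.2N] & [0,\,0.1)\\
V_{3j+2} & \mathbb Z^2+(\phi,-\phi) & [N/32,\,N/20] & [-0.15,\,-0.05)\\
V_{3j+3} & \mathbb Z^2+(-\phi,\phi) & [N/32,\,N/20] & [0.05,\,0.15)
\end{array}
\]
The sets are disjoint and satisfy the stated bounds. In the given range of $i$
we have $|g(v)|\le N/100$. So the coordinates in the first row are integers in
$[-2N,2N]$, and those in the other rows are multiples of $1/32$ in
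$[-N/16,N/16]$. All of them are floating point numbers.

A step $(0,1)$ increases $g$ by $1$, and a step $(1,1)$ increases it by
$1-\sigma\in[0.05,0.08]$. Any $21$ consecutive values of $v_x$ on one of the
grids therefore include a grid point with $g$ in a prescribed half-open
interval of length $0.1$. The ranges of $v_x$ have length at least $3N/160$,
so each set has at least $N/1200=1/(2400\epsilon)$ points.

Now let $w$ belong to a set of the first row, and $v$ to the set just before
or after it. Let $[v]$ be the nearest integer point to $v$. We have
$v_x-w_x\in[1.1N,1.17N]$ and $|g(v)-g(w)|<1$, so $v_y-w_y\in[1.01N,1.12N]$.
Hence $v-w$ is rounded to $(X,Y)=[v]-w$. The products $bX$ and $aY$ lie in
$[0,2N]$, and
\[
aY-bX=a\bigl(g([v])-g(w)\bigr).
\]
As $0.65a>1$, the rounded products are strictly and correctly ordered whenever
$|g([v])-g(w)|\ge0.65$. Note also that $\phi(1+\sigma)\ge0.9$.
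\begin{itemize}
\item If $w\in V_{3j+1}$ and $v\in V_{3j+2}$, then
$g([v])\ge g(v)+0.9\ge c_j+0.75>g(w)+0.65$. So $v$ beats $w$.
\item If $v\in V_{3j+3}$ and $w\in V_{3j+4}$, then
$g([v])\le g(v)-0.9<c_j-0.75\le g(w)-0.65$. So $w$ beats $v$.
\end{itemize}
Finally, let $v\in V_{3j+2}$ and $v'\in V_{3j+3}$. The coordinates of $v'-v$
are multiples of $1/32$ in $[-N/32,N/32]$, so they are computed exactly. The
two products lie in $[-N/16,N/16]$ and are rounded by at most $1/64$ each.
They differ by $a(g(v')-g(v))>0.16$, so $v'$ beats $v$.
\end{proof}

Theorem~\ref{thm:reduce} uses these chains to show that the three bounds
of~\cite[Lemma 3]{KS} are sharp, and that~\cite[Hypothesis 1]{KS} is false.

\begin{theorem}\label{thm:reduce}
Let $2\le n\le1/(2400\epsilon)$.
\begin{enumerate}
\item[(a)] A reduction with $n$ leaves and height $k$ has
$F_n\le2k\gamma_6$ on every input, and $F_n\ge(k/35-5)\epsilon$ on some input.
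\item[(b)] Let $n$ exceed a suitable absolute constant. For the sequential
reduction in uniformly random order, the worst value of $\mathbb E[F_n]$ over
all inputs is $\Theta(\epsilon\log n/\log\log n)$.
\end{enumerate}
Both lower bounds occur in the first call of \Hull, with or without the
in-place partition. They also hold for the distance, divided by $M$, from the
pivot to the boundary of $CH(P)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For a vertical edge the distance test is exact. Otherwise
we may assume $p_x<q_x$, by negating all coordinates. A difference in distance
is at most the difference in height, so (a) follows from~\eqref{eq:pivot}.

For (b), number the points $v_1,\dots,v_n$ by decreasing height, and call
$h_{pq}(v_1)-h_{pq}(v)$ the \emph{deficit} of $v$. Let $m_i$ be the number of
points with deficit at most $2i\Delta$. Call $v_j$ \emph{late} if it is
scanned after all of $v_1,\dots,v_{j-1}$. These events are independent and
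have probability $1/j$~\cite{Renyi}, as one sees by inserting the points into
the order one at a time. For $i\ge1$, let $A_i$ be the event that no $v_j$
with $m_{i-1}<j\le m_i$ is late. The $A_i$ are independent, with probability
$m_{i-1}/m_i$.

Suppose $A_i$ holds. The last of $v_1,\dots,v_{m_i}$ to be scanned is late, so
its deficit is at most $(2i-2)\Delta$. After it is scanned, the candidate has
deficit at most $(2i-1)\Delta$. All remaining points have deficit above
$2i\Delta$, so this candidate is the pivot. By the inequality of arithmetic
and geometric means, the pivot has deficit above $2k\Delta$ with probability
at most
\[
\prod_{i=1}^k\Bigl(1-\frac{m_{i-1}}{m_i}\Bigr)
\le\exp\Bigl(-\sum_{i=1}^k\frac{m_{i-1}}{m_i}\Bigr)\le\exp(-kn^{-1/k}).
\]
For $k\ge k_0:=\lceil2\ln n/\ln\ln n\rceil$ this is at most
$\exp(-k/\sqrt{\ln n})$. Summing over $k$ bounds the expected deficit by
$2\Delta(k_0+\sqrt{\ln n})$.

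\emph{Lower bounds.} Put $g(v)=v_y-\frac{15}{16}v_x$. Let $p$ and $q$ have
$g=-1/4$ and $x$-coordinates $-3/2$ and $1/8$. Let $V_0$ consist of the two
points with $g=0$ and $x$-coordinates $-5/4$ and $0$. Then $a=13/8$ and
$\sigma=15/16$. Take $V_1,V_2,\dots$ from Lemma~\ref{lem:chain} with $\ell=1$
and $c=10\epsilon$. The points of $V_1$ have $g>8\epsilon>1.2\gamma_6$, so
they beat those of $V_0$.

The input consists of $p$, $q$ and $n$ points from the $V_i$, including both
points of $V_0$. All $n$ enter the first call, and $M=53/32$. The hull
contains the parallelogram $-5/4\le x\le0$, $-1/4\le g\le0$. A point of $V_i$
has $g\le(11-i/15)\epsilon$. If this bound is negative, the point is inside
the parallelogram and closest to its top side, which contains $V_0$. Since
$M\sqrt{1+\sigma^2}<2.3$, a pivot in $V_i$ makes both $F_n$ and the scaled
distance to the boundary at least
\begin{equation}\label{eq:depth}
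(i-165)\epsilon/35 .
\end{equation}

For (a), put $V_0$ on two sibling leaves of depth $k$. Going up from their
parent to the root, we pass $k-1$ subtrees. Fill the $i$-th with points of
$V_i$. The pivot then lies in $V_{k-1}$.

For (b), we use the layering of Acharya et al.~\cite[Lemma 6]{Acharya}. Let
$k$ be the largest integer with $4(2k)^k\le n$, so
$k\in\Theta(\log n/\log\log n)$. Take $2(2k)^i$ points from $V_i$ for
$0\le i<k$, and the rest from $V_k$. Let $t_i$ be the last position of a point
from $V_i$. Then $t_{i-1}>t_i$ has probability at most $1/(2k+1)$, so
$t_0<\dots<t_k$ has probability at least $1/2$. In that case, induction on $i$
shows that from position $t_i$ onwards the candidate lies in
$V_i\cup\dots\cup V_k$. So the pivot lies in $V_k$, and~\eqref{eq:depth}
applies.
\end{proof}

\section{Numerical Stability of In-Place Quickhull}

So far all errors are linear in $\epsilon$. This changes when a point is
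withheld from $S_2$ because it passed the test for $pr$. Such a point can be
very close to the line through $p$ and $r$, and still be far from the segment.
Figure~\ref{fig:five} shows the situation.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[red] (0,0)--(6,1.75)--(8,2)--(10,0)--cycle;
\draw[dashed] (0,0)--(9.8,2.45);
\draw[dotted] (8,2)--(9,1.9)--(10,0);
\foreach \x/\y in {0/0,6/1.75,8/2,9/1.9,10/0} {\fill (\x,\y) circle (1.6pt);}
\node[left] at (0,0) {$p$};
\node[above] at (6,1.75) {$w$};
\node[above] at (8,2) {$r$};
\node[right] at (9,1.9) {$u$};
\node[right] at (10,0) {$q$};
\end{tikzpicture}
\caption{The input of Theorem~\ref{thm:five}, not to scale. The vertex $u$ is
wrongly given to $pr$, and then correctly rejected by $pw$ and $wr$.}
\label{fig:five}
\end{figure}

\begin{theorem}\label{thm:five}
Let $X=5N/4$, and let $\tau$ be the power of two with $\tau^2\in\{N/4,N/2\}$.
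On the points
\begin{gather*}
p=(-X,-X),\qquad w=(-64\tau,\,-64\tau+8),\qquad
r=(-\tau-\tfrac38,\,-\tau-\tfrac58),\\
u=(\tfrac38,-\tfrac38),\qquad q=(\tau,0),
\end{gather*}
in any order and with any reduction, Algorithm~\ref{alg:qh} returns $p,w,r,q$.
Its error is $E>\sqrt\epsilon/4$.
\end{theorem}

\begin{proof}
We have $\tau\ge2^{11}$. The tolerance between $p$ and any other point is at
most $\gamma_6X<4$. Between two of $w,r,u$ it is at most $64\tau\gamma_6<0.05$.
The function $g(v)=v_y-v_x$ takes the values $0,8,-\frac14,-\frac34,-\tau$ at
$p,w,r,u,q$.

Put $\mu=\tau/(X+\tau)$, so that $0.19\le\mu\tau\le0.4$ and
$h_{pq}(v)=g(v)+\mu(v_x+X)$. The points $w,r,u$ have height above $\tau/2$, so
all three enter the call for $pq$. There
\begin{align*}
h_{pq}(r)-h_{pq}(u)&=\tfrac12-\mu(\tau+\tfrac38+\tfrac38)>0.09,\\
h_{pq}(r)-h_{pq}(w)&=\mu(63\tau-\tfrac38)-\tfrac{33}4>3 .
\end{align*}
So $r$ beats both other points and is the pivot.

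The point $w$ enters $S_1$ because $h_{pr}(w)\ge8$, and $u$ enters $S_1$ by
Lemma~\ref{lem:turn}. So $S_2$ is empty. In the call for $pr$ the pivot is
$w$, because $h_{pr}(u)<0$. We have $h_{pw}(u)<-8$ and
\[
h_{wr}(u)=-\frac12+\frac{33}4\cdot\frac{\tau+3/4}{63\tau-3/8}<-0.36,
\]
so $u$ fails both tests and is discarded.

The function $2v_y-v_x$ is at most $-\tau$ on the output and equals $-9/8$ at
$u$. With $M=X$ and $\tau\ge\sqrt N/2$, this gives
\[
E\ge\frac{\tau-9/8}{\sqrt5\,X}>\frac{0.178}{\sqrt N}>\frac{\sqrt\epsilon}4 .
\qedhere
\]
\end{proof}

In double precision we have $X=5\cdot2^{50}$ and $\tau=2^{25}$, and the error
exceeds $2.6\cdot10^{-9}$. The output is a convex polygon, so a check for
convexity does not reveal the loss.

Theorem~\ref{thm:upper} shows that the square root is the worst that can
happen.

\begin{theorem}\label{thm:upper}
If all reductions have height at most $k\ge1$, then Algorithm~\ref{alg:qh} has
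$E\le2k\gamma_6+\sqrt{6(k+1)\gamma_6}$.
\end{theorem}

\begin{proof}
Let $Q=CH(\hat H)$, let $u\in P$, and put $\delta=d(u,Q)$. We may assume
$\delta>k\Delta$. The first edge is then not vertical, as it would otherwise
contain $P$. So $u$ lies more than $\Delta$ above or below it, and enters the
correct call of \Hull. Negating all coordinates changes no test, so we may
assume that $u$ lies above. As $Q$ is convex, $u$ lies above every point of
$Q$ with the same $x$-coordinate.

Say that an edge $pq$ between output points \emph{spans} $u$ if $p_x<q_x$ and
$p_x\le u_x\le q_x$. Such an edge has $h_{pq}(u)\ge\delta>\Delta$, so
$\rt(p,u,q)$ is true. Take the deepest call $\Hull(S,p,q)$ such that $u\in S$
and $pq$ spans $u$. As $u$ is not output, this call has a pivot $r$. Write
$h=h_{pq}$. By~\eqref{eq:pivot},
\begin{equation}\label{eq:up1}
h(r)\ge h(u)-k\Delta\ge\delta-k\Delta>0 .
\end{equation}
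The edge $pr$ does not span $u$, or there would be a deeper such call. So
$r_x\le p_x$ or $r_x<u_x$, and in both cases $rq$ spans $u$. The choice of the
call implies $u\notin S_2$. Hence $u\in S_1$, and $\rt(p,u,r)$ is true.

If $r_x=p_x$, the edge $pr$ has $a=0$ and $b>0$, and the test is false because
$u_x\ge p_x$. So $r_x\ne p_x$, and
\[
h_{pr}(u)=h(u)-h(r)\,\frac{u_x-p_x}{r_x-p_x}.
\]
If $r_x<p_x$, then $h_{pr}(u)\ge h(u)>\Delta$, and the test is false by
Lemma~\ref{lem:acc}. This leaves $p_x<r_x<u_x\le q_x$, where
Lemma~\ref{lem:acc} gives $h_{pr}(u)\ge-\Delta$. For
$\lambda=(u_x-r_x)/(q_x-p_x)$ we obtain
\begin{equation}\label{eq:up2}
0<\lambda h(r)\le h(r)\,\frac{u_x-r_x}{r_x-p_x}\le h(u)-h(r)+\Delta
\le(k+1)\Delta .
\end{equation}
In particular $|h(u)-h(r)|\le k\Delta$. Since
$u-r=\lambda(q-p)+(0,\,h(u)-h(r))$ and $\lVert q-p\rVert\le3M$, we have
$\delta-k\Delta\le3M\lambda$. Together with~\eqref{eq:up1}
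and~\eqref{eq:up2}, this yields
\[
(\delta-k\Delta)^2\le3M\lambda h(r)\le6(k+1)\gamma_6M^2 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:lower} shows that the dependence on $k$ is right as well.

\begin{theorem}\label{thm:lower}
Fix $0<\alpha<1$ and let $5\le n\le\epsilon^{-\alpha}$. The worst error $E$ of
Algorithm~\ref{alg:qh} over inputs of at most $n$ points is
\[
\Theta(\sqrt{n\epsilon}),\qquad\Theta(n^{1/4}\sqrt\epsilon),\qquad
\Theta(\sqrt{\epsilon\log n})
\]
for the sequential, blocked and pairwise reduction respectively. The constants
depend only on $\alpha$.
\end{theorem}

\begin{proof}[Proof sketch]
Put $\rho=\sqrt{k\epsilon}$ and place a vertex $u$ about $\rho$ above the
first edge. A chain of length $k$ selects a pivot that is about $\rho^2$ lower
than $u$. This pivot can lie about $\rho$ to the left of $u$, and $u$ still
enters $S_1$. But $u$ is not yet lost, because it clearly passes the next
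tests. Two more pivots remove the chain and leave $u$ about $\rho^2$ above a
new edge. We repeat the construction on this edge, and gain a factor $\rho$ in
each round. After a bounded number of rounds the configuration of
Theorem~\ref{thm:five} fits, and $u$ is discarded.
\end{proof}

The full proof has to keep the rounds from disturbing each other.

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For bounded $n$ the
lower bounds follow from Theorem~\ref{thm:five}. So we may assume that $n$ is
large, and hence that $\epsilon$ is small. Let $\eta>0$ be a sufficiently
small constant, depending on $\alpha$. Until the last step, the constants in
$O(\cdot)$ depend on $\alpha$ but not on $\eta$.

\medskip\noindent\emph{Parameters.}
Let $1\le k\le n$ be an integer, to be chosen below, and put
$\rho=\sqrt{k\epsilon}\le\epsilon^{(1-\alpha)/2}$. Let $\tau$ be the power of
two with $\eta^2\rho/2<\tau\le\eta^2\rho$, and put $G_j=\tau\rho^j$. For small
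$\epsilon$ we have $\rho\le\eta$ and $G_0\ge\epsilon/\eta$. Let $m$ be the
largest integer with $G_m\ge\epsilon/\eta$. Then $\rho^m\ge\epsilon$, so
$m\le2/(1-\alpha)$. For $0\le j\le m$ we have
\begin{equation}\label{eq:scales}
\epsilon\le\eta G_j,\qquad G_{j+1}\le\eta G_j,\qquad
\tau G_j\le\eta^2G_{j+1},\qquad\tau G_m\le\eta\epsilon .
\end{equation}

\medskip\noindent\emph{Sizes.}
Put $n_m=3$. For $j<m$ we choose $n_j$ such that the reduction on $n_j$ points
has a node of depth $k$ with at least $n_{j+1}+2$ leaves below it.
\begin{itemize}
\item Sequential: take $n_j=n_{j+1}+2+k$. Then $n_0\in O(k)$.
\item Blocked: take $n_j=B^2$ for
$B=\max(2k,\lceil\sqrt{2n_{j+1}+4}\,\rceil)$, and the node that covers all but
the last $k$ blocks. Then $n_0\in O(k^2)$.
\item Pairwise: take $n_j=2^k(n_{j+1}+2)$. Then $n_0\le2^{O(k)}$.
\end{itemize}
So we can choose $k$ of order $n$, $\sqrt n$ and $\log n$ respectively, with
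$n_0+2\le n$. We will construct an input of $n_0+2$ points with $E\ge\tau/5$.

\medskip\noindent\emph{Coordinates.}
Put $L_j=\frac{13}8\,2^{-10j}$ for $j<m$, and $L_m=\frac54\,2^{-10m}$. With
$s=15/16$, define slopes
\[
s_m=s-G_m/L_m,\qquad s_j=s_{j+1}+2G_{j+1}/L_{j+1}\quad(j<m).
\]
All of them are $s+O(\eta)$. Write $z(v)=-v_x$ and $g_j(v)=v_y-s_jv_x$, so
that
\begin{equation}\label{eq:shear}
g_j=g_{j+1}+2G_{j+1}\,z/L_{j+1}.
\end{equation}
Let $\langle z,g\rangle_j$ denote the point $(-z,\fl(g-s_jz))$. For the points
below, the rounding changes $g_j$ by $O(\epsilon)$. Define
\begin{align*}
p_j&=\langle L_j,-G_j\rangle_j\quad(0\le j\le m),\\
q_j&=\langle\tau,-G_j\rangle_j\quad(1\le j\le m),&
q_0&=\langle-\tau,-G_0\rangle_0,\\
w_j&=\langle L_j/4,\,G_{j+1}\rangle_j\quad(0\le j<m),&
w_m&=\langle L_m/128,\,-G_m/256\rangle_m .
\end{align*}
With $\nu=2^{-10m}/N\in\Theta(\epsilon)$, define also
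\[
u=(\tfrac38\nu,-\tfrac38\nu),\qquad
r=(-\tau-\tfrac38\nu,\,-s\tau-\tfrac58\nu).
\]
We have $p_m=(-L_m,-sL_m)$ exactly, and $\tau/\nu$ is a power of two between
$16$ and $N/8$. So $p_m,r,u$ are the points of Lemma~\ref{lem:turn}, scaled by
$\nu$. The input will have $M\le2$, so $\Delta\in O(\epsilon)$.

By downward induction on $j$ we construct sets $P_j$ of $n_j$ points, with
$u\in P_j$, that have two properties.
\begin{enumerate}
\item[(i)] Every $v\in P_j$ has $|g_j(v)|\le G_j/100$. If $v\ne u$, it also
has $\tau\le z(v)\le L_j/4$.
\item[(ii)] For some order of $P_j$, the call $\Hull(P_j,p_j,q_j)$ does not
output $u$.
\end{enumerate}

\medskip\noindent\emph{Base case.}
Let $P_m=\{w_m,r,u\}$. By~\eqref{eq:scales}, $g_m(r)$ and $g_m(u)$ are
$O(\epsilon)$, which gives~(i). The function $g(v)=v_y-sv_x$ is $O(\epsilon)$
at $p_m$, $r$ and $u$, and
\[
g(r)-g(u)=\tfrac{29}{64}\nu,\qquad g(w_m)=G_m/256+O(\epsilon).
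\]
The edges $p_mq_m$ and $w_mr$ have slope $s+O(G_m)$. With respect to either
one, $r$ is therefore higher than $u$ by
$\frac{29}{64}\nu+O(\tau G_m)\ge0.4\nu$. The tolerance between two points of
$P_m$ is at most $\gamma_6L_m/128<0.03\nu$. So $r$ beats $u$ for $p_mq_m$, and
$\rt(w_m,u,r)$ is false.

Four more decisions have a margin of at least $G_m/256-O(\epsilon)>\Delta$:
the point $r$ beats $w_m$ for $p_mq_m$, the test $\rt(p_m,w_m,r)$ is true,
$w_m$ beats $u$ for $p_mr$, and $\rt(p_m,u,w_m)$ is false. So the first pivot
is $r$, and Lemma~\ref{lem:turn} gives $S_1=\{w_m,u\}$. The next pivot is
$w_m$, and $u$ is discarded.

\medskip\noindent\emph{Induction step: the points.}
Let $j<m$ and write $G=G_{j+1}$. The edge $p_jq_j$ has $a=L_j(1+O(\eta))$ and
$b/a=s_j+O(\epsilon)$. So Lemma~\ref{lem:chain} applies with $\ell=2L_j/13$
and $c=1.01G$, and its function $g$ equals $g_j+O(\epsilon)$ on our points.
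Put $\kappa=\lceil45G/(\epsilon\ell)\rceil$. As
$\epsilon\le G\le G_1\le\eta^2k\epsilon$, we have $\kappa\in O(\eta^2k)$, and
so $2\kappa\le k\le n\le1/(2400\epsilon)$.

Choose $v_i\in V_i$ for $1\le i\le\kappa$. Let $R$ consist of these points and
of \emph{fillers} from $V_{2\kappa}$, as many as are needed for
\[
P_j:=P_{j+1}\cup\{p_{j+1},q_{j+1},w_j\}\cup R
\]
to have $n_j$ points. We use the coordinates $\zeta=z/L_j$ and $\beta=g_j/G$.
By~\eqref{eq:scales}, \eqref{eq:shear} and property~(i) of $P_{j+1}$, the
following tables hold up to $O(\eta\rho)$ in $\zeta$ and $O(\eta)$ in $\beta$.
The second describes the lines for $|\zeta|\le1$.
\[
\begin{array}{c|cc}
\text{points}&\zeta&\beta\\\hline
q_{j+1}&0&-1\\
P_{j+1}&[0,\,1/4096]&[-0.01,\,0.51]\\
p_{j+1}&L_{j+1}/L_j\le1/1024&1\\
R&[1/208,\,1/5]&[-4.99,\,1.01]\\
w_j&1/4&1\\
p_j&1&-1/\rho
\end{array}
\]
\[
\begin{array}{c|c}
\text{line}&\beta\\\hline
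p_jq_j&-1/\rho\\
p_jq_{j+1}&-1-(1/\rho-1)\zeta\\
p_jw_j&1+(1/\rho+1)(1-4\zeta)/3\\
w_jq_{j+1}&8\zeta-1\\
w_jp_{j+1}&1\\
p_{j+1}q_{j+1}&2\zeta L_j/L_{j+1}-1
\end{array}
\]
Within $R$, the value of $\beta$ is $1.01$ at $v_1$, at least $-1.99$ at every
$v_i$, equal to $-1.99$ at $v_\kappa$, and $-4.99$ at the fillers. All points
of $P_j$ have $|g_j|\le6G\le6\eta G_j$, and (i) follows.

\medskip\noindent\emph{Induction step: three calls.}
We measure heights in units of $G$ and omit terms $O(\eta)$. As
$\Delta/G\in O(\eta)$, every test with a constant margin is correct.

The first call is for $p_jq_j$. Its reduction has a node of depth $\kappa+1$
with at least $n_{j+1}+2$ leaves. Put $P_{j+1}$, $p_{j+1}$ and $w_j$ below
this node. Going up to the root we pass $\kappa+1$ subtrees, in which we put
$v_1,\dots,v_\kappa,q_{j+1}$, one each and in this order. All other leaves get
fillers. Each of these $\kappa+1$ points beats the fillers, so it wins its
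subtree. The point $v_1$ beats everything below the chosen node, $v_{i+1}$
beats $v_i$ by Lemma~\ref{lem:chain}, and $q_{j+1}$ beats $v_\kappa$. So the
pivot is $q_{j+1}$. The height above $p_jq_{j+1}$ is
$\beta+1+(1/\rho-1)\zeta$. As $1/\rho\ge1/\eta$ is large, this is at least
$0.99$ for all other points, and they all enter $S_1$.

The second call is for $p_jq_{j+1}$. The point $w_j$ has height
$2+(1/\rho-1)/4$, and the others have at most $2.01+(1/\rho-1)/5$. So the
pivot is $w_j$. For $\zeta\le1/5$ the line $p_jw_j$ has
$\beta\ge1+1/(15\rho)$, so $S_1$ is empty. The height above $w_jq_{j+1}$ is
$\beta+1-8\zeta$. It lies in $[0.98,1.51]$ on $P_{j+1}$, is at least $1.99$ at
$p_{j+1}$, and is at most $1.98$ on $R$. So $S_2$ consists of $P_{j+1}$,
$p_{j+1}$ and a part of $R$.

The third call is for $w_jq_{j+1}$, and by the same heights its pivot is
$p_{j+1}$. The points of $P_{j+1}$ lie at least $0.49$ below $w_jp_{j+1}$, and
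by (i) at least $0.99$ above $p_{j+1}q_{j+1}$. The points of $R$ lie below
$p_{j+1}q_{j+1}$, because that line has $\beta>8$ for $\zeta\ge1/208$. So
$S_2=P_{j+1}$, and the algorithm calls $\Hull(P_{j+1},p_{j+1},q_{j+1})$.

The three pivots do not depend on how $P_{j+1}$ is arranged among its
positions, and in each partition all its points have the same destination. So
the partitions map these positions to those of the new list by a fixed
bijection. We can therefore arrange $P_{j+1}$ so that it arrives in the order
required by the induction hypothesis. This proves~(ii).

\medskip\noindent\emph{The error.}
Let $P=P_0\cup\{p_0,q_0\}$. Its left-most and right-most points are $p_0$ and
$q_0$, and by (i) the first step gives $S_1=P_0$. We order the input so that
$u$ is not output. Consider $f=g_0-z/2$, whose gradient has norm below $1.2$.
As $G_0=\tau$, property (i) and the definitions of $p_0$ and $q_0$ give
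$f\le-0.49\tau$ on $P\setminus\{u\}$. On the other hand,
$f(u)\in O(\epsilon)$. So $d(u,CH(\hat H))\ge0.4\tau$, and
$E\ge\tau/5\ge\eta^2\sqrt{k\epsilon}/10$.
\end{proof}

\subsection{Discussion}

The case in~\cite{KS} for stability in practice rests on a shallow recursion
and an accurate search for the farthest point. The input of
Theorem~\ref{thm:five} has both, so these conditions do not protect
Algorithm~\ref{alg:qh}. The example does not contradict~\cite[Theorem 1]{KS}:
with independent tests, $u$ also enters $S_2$ and is found there. It shows
that this overlap cannot simply be removed.

There is a cheap repair. In \Hull, admit $u$ to $S_1$ only if $u_x$ also lies
in the closed interval between $p_x$ and $r_x$. Repeat the proof of
Theorem~\ref{thm:upper}, assuming only $\delta>\Delta$. We again find that
$pr$ does not span $u$ and that $u\in S_1$, which now forces
$r_x\le p_x=u_x$. Then $u_y>p_y$ and the edge $pr$ has $a\le0$, so
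$\rt(p,u,r)$ is false. This contradiction gives $E\le2\gamma_6$. The repair
does not affect the pivots of Theorem~\ref{thm:reduce}, which remain in the
output as vertices inside the true hull.

We have not optimized the constants in Theorems~\ref{thm:reduce}
and~\ref{thm:lower}. These theorems rule out better bounds that hold uniformly
in $n$ and $\epsilon$. They do not say that the growth, in particular that of
$\log n/\log\log n$, is visible in double precision.
Theorem~\ref{thm:five} applies to single and double precision as it stands.

\section{Related and Future Work}

The closest work is that of Koopman and Scholz~\cite{KS}, from which we take
the tests, the reductions and the distance $d_M$. Their Example~2 suggests a
descending chain that alternates between two clusters, under a model of random
rounding. Lemma~\ref{lem:chain} builds on that picture, and supplies floating
point coordinates on which every comparison is forced.

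Kettner et al.~\cite{Kettner} construct inputs on which an incremental convex
hull algorithm fails in floating point arithmetic, and explain how rounded
differences distort the orientation test. Lemma~\ref{lem:turn} uses the same
effect. Barber et al.~\cite{Barber} warn that rounding can cause serious
errors, and make their Quickhull for general dimension return thick facets. We
are not aware of an earlier lower bound of order $\sqrt\epsilon$ for planar
Quickhull, or of matching bounds for a disjoint partition. Splitting by
$x$-coordinate, as in our repair, is familiar from the algorithm of
Kirkpatrick and Seidel~\cite{Kirkpatrick}.

Ajtai et al.~\cite{Ajtai} and Acharya et al.~\cite{Acharya} study maximum
selection when an adversary decides all close comparisons. The latter prove a
lower bound of order $\log n/\log\log n$ for the sequential scan in random
order. This alone does not settle the hypothesis of~\cite{KS}, because the
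outcome of $\frt$ is fixed by the arithmetic. Theorem~\ref{thm:reduce}(b)
realizes their layers with this test, and adds the matching upper bound.

Our lower bounds on $E$ are for the right-turn test of~\cite{KS}, with
priority for $S_1$. The implementation VQhull~\cite{VQhull} also extracts two
disjoint subsets in place, but its description arranges the right-turn test
differently, and we make no claim about it or any other library. We leave open
whether the same lower bounds hold for other arrangements of the test, or with
priority for $S_2$. The range of $n$ close to $1/\epsilon$ in
Theorem~\ref{thm:lower} is open as well.

\section{Conclusion}

For large $n$ up to a constant fraction of $1/\epsilon$, the error bounds of
Koopman and Scholz for finding the farthest point cannot be improved by more
than a constant. A random order reduces the error of the sequential search to
$\Theta(\epsilon\log n/\log\log n)$ in expectation, but not to $O(\epsilon)$.

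Their bound on the forward error does not extend to the partition that gives a
point to the first edge whose test it passes. For each of their reductions and
$n\le\epsilon^{-\alpha}$, the worst error of that variant is
$\Theta(\sqrt{k\epsilon})$, where $k$ is the height of the reduction. Five
points already cost half of the digits. We recommend that an in-place
partition also compares the $x$-coordinate of each point with that of the
pivot.

\begin{thebibliography}{9}

\bibitem{Acharya}
J.~Acharya, M.~Falahatgar, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh.
Maximum selection and sorting with adversarial comparators and an application
to density estimation. arXiv:1606.02786, 2016.

\bibitem{Ajtai}
M.~Ajtai, V.~Feldman, A.~Hassidim, and J.~Nelson.
Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.

\bibitem{Barber}
C.~B. Barber, D.~P. Dobkin, and H.~Huhdanpaa.
The Quickhull algorithm for convex hulls.
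\emph{ACM Transactions on Mathematical Software}, 22(4):469--483, 1996.

\bibitem{Higham}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, second edition, 2002.

\bibitem{Kettner}
L.~Kettner, K.~Mehlhorn, S.~Pion, S.~Schirra, and C.~Yap.
Classroom examples of robustness problems in geometric computations.
\emph{Computational Geometry}, 40(1):61--78, 2008.

\bibitem{Kirkpatrick}
D.~G. Kirkpatrick and R.~Seidel.
The ultimate planar convex hull algorithm?
\emph{SIAM Journal on Computing}, 15(1):287--299, 1986.

\bibitem{VQhull}
T.~Koopman, J.~Aaldering, B.~van Gastel, and S.-B. Scholz.
VQhull: a fast planar Quickhull. arXiv:2510.09417, 2025.

\bibitem{KS}
T.~Koopman and S.-B. Scholz.
Quickhull is usually forward stable. arXiv:2510.09431, 2025.

\bibitem{Renyi}
A.~R\'enyi.
Th\'eorie des \'el\'ements saillants d'une suite d'observations.
\emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont},
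8:7--13, 1962.

\end{thebibliography}

\end{document}
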